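# LOCATING THE MINIMUM OF A FUNCTION WHEN THE RESPONSE DEPENDS ON IT THROUGH AN UNKNOWN LAW

Claude

*Autonomous unpublished manuscript*

## Summary

Obremski [16] showed that the Kiefer-Wolfowitz procedure can adapt to an unknown density of additive errors. We remove additivity, together with the smoothness and positive curvature of the function to be minimized. The response at $x\in R^d$ has law $P_{f(x)}$, where $\{P_t\}$ is an unknown regular family under which a known bounded statistic has increasing mean. We assume $f=\varphi\circ u$, where $u$ has $s$ continuous derivatives near a well separated, nondegenerate minimum $\theta$. The unknown increasing link $\varphi$ need have only one derivative, which is regularly varying, so that $f$ grows roughly like $|x-\theta|^p$ with $p>1$ unknown. For $s=2$ we require $0<\varphi'(0+)<\infty$.

Theorem 5.1 gives one procedure which, with $n$ responses, is asymptotically normal at the rate $n^{-(s-1)/(2(s+p-2))+o(1)}$. For $s\ge3$ its rate is minimax, even among sequential procedures that know $\{P_t\}$ and $\varphi$. For $s\ge3$ and $d=1$, given a smoothness bound on $u$, it comes arbitrarily close to the exact minimax constant of those procedures, the risk being the larger of the two tail probabilities.

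## 1. Introduction

An experimenter wishes to find the point $\theta$ at which $f$ is smallest, and may observe a response $Y_x$ at any point $x$. The procedure of Kiefer and Wolfowitz [13] (KW) corrects its current estimate by a multiple of an observed difference. If the error in that difference has a known density $g$, Abdelhamid [1] found that the difference should first be transformed by $-g'/g$.

Building on Fabian [8], Obremski [16, Theorem 4.1] reached Abdelhamid's limit law with $g$ unknown. The norming is $n^{1/4}$ when $f$ has two continuous derivatives and $n^{1/3}$ when it has three. That theorem concerns a unimodal $f$ on the line with $f''(\theta)>0$. The errors are additive, with one symmetric, unimodal, continuously differentiable density of finite information.

Much later work exploits further derivatives, following Fabian [7]. Polyak and Tsybakov [17] established the optimal rate $n^{-(s-1)/(2s)}$ for smoothness $s$, and Dippon [5] obtained limit distributions. The dependence on dimension is studied by Akhavan et al. [2], Zhang et al. [20] and Loginov et al. [15]. Akhavan, Louati and Tsybakov [3] treat the minimization of a strongly convex derivative. These results need the mean response itself to be smooth. Comparison methods such as that of Jamieson, Nowak and Recht [12] use only orderings of function values, but do not gain from higher derivatives. For regression with a passive design, Young, Shah and Samworth [19] adapt to an unknown error law, coming within a constant factor of the minimax risk.

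We consider the model

$$Y_x\sim P_{f(x)},\qquad f=\varphi\circ u,\tag{1.1}$$

with $\{P_t\}$, $\varphi$ and $u$ all unknown. Responses may be binary, counts, or measurements whose spread and shape change with $f(x)$. No moments are needed. Only $u$, which describes the level sets of $f$, must be smooth.

Suppose for example that $u$ is infinitely differentiable. If $\varphi(t)=t+t^{5/4}$, then $f$ has smoothness $5/2$, for which the rate of [17] is $n^{-3/10}$. If $\varphi(t)=t^2$, the curvature at $\theta$ vanishes. If $\varphi(t)=t^{3/4}$, it is infinite. In all three cases our rate comes as near to $n^{-1/2}$ as desired when $s$ is taken large, and the procedure is not told which case it faces.

Two changes to the method of [16] are needed. First, the efficient transformation is the score of $\{P_t\}$, which cannot be computed from the response law at one point. We learn it by comparing two points near $\theta$.

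Second, higher order difference formulas depend on cancellations which a rough link destroys. We work instead with the solution $z(c)$ of

$$f(z+ce_j)=f(z-ce_j),\qquad j=1,\dots,d,\tag{1.2}$$

the common midpoint of $d$ level chords. It depends on neither $\varphi$ nor $\{P_t\}$. We estimate $z(c)$ by KW recursions for several spans $c$, and extrapolate these estimates to $c=0$.

Several ingredients are borrowed. Extrapolating the midpoints of level chords is an old graphical device of astronomers, known as Pogson's method. Extrapolation of roots found by stochastic approximation is studied by Frikha and Huang [9]. Our weights are of the type in [7], and our risk criterion is Huber's [11]. The duality in Section 4 is that of optimal recovery; see Stechkin [18], Donoho [6] and, for noisy finite differences, Lam, Li and Zhang [14]. What is new, to our knowledge, is that neither the family nor the link in (1.1) has to be known to attain the optimal rate or, on the line, the optimal constant.

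Section 2 treats the bias. Section 3 proves asymptotic normality, given suitable preliminary estimates. Section 4 bounds the performance of procedures that know $\{P_t\}$ and $\varphi$. Section 5 constructs the preliminary estimates and contains the main result.

## 2. Midpoints of level chords

### 2.1. *Basic notation*

The dimension $d$ and the integer $s\ge2$ are fixed and known. The coordinate vectors are $e_1,\dots,e_d$, and $\Phi$ is the standard normal distribution function. The letter $C$ denotes constants that do not depend on $n$. Put

$$\kappa=\exp(-\sqrt{\log n}).$$

Every positive power of $\kappa$ tends to zero faster than any power of $1/\log n$, and more slowly than any positive power of $1/n$.

A procedure chooses each design point from the past, possibly with independent randomization. Given the past and the chosen point $x$, the response has law $P_{f(x)}$.

### 2.2. *Assumption*

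We have $f=\varphi\circ u$, where $u\ge0$ is a Borel function on $R^d$. For some $B,L>0$, $u$ belongs to the class $\mathcal U(B,L)$ defined by the following conditions.

(a) There is a point $\theta$ with $|\theta|\le B$, $u(\theta)=0$, and $u(x)\ge B^{-1}\min(|x-\theta|^2,1)$ for all $x$.

(b) On the ball $|x-\theta|\le1/B$, $u$ is $s$ times continuously differentiable. There its partial derivatives of order at most $s$ are bounded by $B$, and each one of order $s$ has oscillation (supremum minus infimum) at most $L$.

(c) The Hessian $H$ of $u$ at $\theta$ has $H_{11}=1$.

The link $\varphi$ is nondecreasing on $[0,\infty)$ and continuous at $0$. On some interval $(0,t_1)$ it has a positive continuous derivative. For some $p>1$,

$$\varphi'(at)/\varphi'(t)\to a^{p/2-1}\quad\text{as }t\downarrow0,\text{ for every }a>0.$$

If $s=2$, we also assume that $\varphi'(0+)$ exists and lies in $(0,\infty)$, so that $p=2$. We write $t_0=\varphi(0)=f(\theta)$.

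### 2.3. *Assumption*

The $\sigma$-algebra of the response space is generated by a known refining sequence of partitions $\Pi_k$, where $\Pi_k$ has at most $k$ cells. The family $\{P_t\}$ is a Markov kernel indexed by an open interval containing the range of $\varphi$.

For $t$ near $t_0$, $P_t$ has density $R_t^2$, $R_t\ge0$, with respect to a $\sigma$-finite measure $\nu$, and $t\mapsto R_t$ is continuously differentiable in $L^2(\nu)$.

A statistic $T$ with $|T|\le1$ is known such that $\tau(t)=\int T\,dP_t$ is nondecreasing and $\tau'(t_0)>0$.

### 2.4. *Remark*

Write $P,R,\dot R$ for $P_t,R_t,dR_t/dt$ at $t_0$. Since $R_t\ge0$ on both sides of $t_0$, $\dot R$ vanishes almost everywhere on $\{R=0\}$. The score $\ell=2\dot R/R$ has mean zero under $P$ and variance $I=4\|\dot R\|^2$. We have $I>0$ because $\tau'(t_0)=\int T\ell\,dP>0$.

For real responses, $T=(2/\pi)\arctan$ serves for every stochastically nondecreasing family which has the stated differentiability and $I>0$. Indeed, $y\mapsto\int_{(y,\infty)}\ell\,dP$ is then nonnegative, right continuous and not identically zero, and $\tau'(t_0)$ is its integral against $T'(y)\,dy$. In particular, Assumption 2.3 holds for additive errors with any absolutely continuous density of finite Fisher information.

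Condition 2.2(c) is only a normalization. Every function allowed in [16] satisfies Assumption 2.2 with $s=2$ or $3$: take $M=f''(\theta)$, $u=(f-f(\theta))/M$ and $\varphi(t)=f(\theta)+Mt$.

From now on $\{P_t\}$ and $\varphi$ are fixed and both assumptions hold. If $s\ge3$, all $o$ and $O$ terms are uniform over $\mathcal U(B,L)$ unless $u$ is said to be fixed. If $s=2$, $u$ is always fixed.

### 2.5. *Definitions*

Put

$$\lambda(c)=\sqrt I\,c\,\varphi'(c^2/2),\qquad G=\operatorname{diag}(H_{jj}^{p/2-1})\,H .$$

The matrices $H,G$ and their inverses are bounded on $\mathcal U(B,L)$. Standard properties of regular variation ([4], Section 1.5) give, as $c\downarrow0$,

$$\lambda(c)=c^{p-1+o(1)},\qquad \lambda(ac)/\lambda(c)\to a^{p-1}\ \text{ uniformly for }0<a\le A,\tag{2.5.1}$$

for every finite $A$. Hence $\Psi(c)=\varphi(c^2/2)-t_0=I^{-1/2}\int_0^c\lambda$ is regularly varying with index $p$.

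For large $n$, let $c_n$ be the smallest positive solution of

$$\sqrt n\,\lambda(c)\,c^{s-1}=1,\qquad\text{and put}\qquad r_n=c_n^{s-1}.\tag{2.5.2}$$

Then $c_n=n^{-1/(2(s+p-2))+o(1)}$. If $\varphi'(0+)=M\in(0,\infty)$, then $r_n\sim(nIM^2)^{-(s-1)/(2s)}$.

A *scheme* consists of finitely many nodes $a_i>0$, weights $w_i$, and proportions $\pi_i>0$, such that

$$\sum\pi_i=1,\qquad \sum w_i=1,\qquad \sum w_ia_i^{2k}=0\quad\text{for }2\le2k\le s-1.\tag{2.5.3}$$

Schemes exist, by the invertibility of Vandermonde matrices. Define $S=S_p>0$ by

$$S^2=\sum w_i^2a_i^{2-2p}/\pi_i .$$

Let $\mathcal V$ be the space of functions $v$ on $R$ for which $v^{(s-1)}$ is Lipschitz, and let $[v]$ be the essential oscillation of $v^{(s)}$. Let $b$ be the least number such that

$$\Big|\sum w_i\frac{v(a_i)-v(-a_i)}{2a_i}-v'(0)\Big|\le b\,[v]\qquad\text{for all }v\in\mathcal V.\tag{2.5.4}$$

It is finite by Taylor's formula, since the left side vanishes for polynomials of degree at most $s$.

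### 2.6. *Theorem*

*For small $c>0$, the equations $u(z+ce_j)=u(z-ce_j)$, $j=1,\dots,d$, have exactly one solution $z(c)$ in a fixed small ball about $\theta$. We have $z(c)-\theta=o(c)$, and $z(c)-\theta=O(c^2)$ if $s\ge3$. Put*

$$\beta(c)=c^{1-s}\Big(\sum w_iz(a_ic)-\theta\Big).$$

*For fixed $u$, $\beta(c)\to0$. If $s\ge3$, every coordinate of $H\beta(c)$ is at most $bL+o(1)$ in absolute value, uniformly over $\mathcal U(B,L)$.*

PROOF. Translate so that $\theta=0$. Let $F_u(z,c)$ have coordinates

$$\frac{u(z+ce_j)-u(z-ce_j)}{2c}=\frac12\int_{-1}^1\partial_ju(z+tce_j)\,dt .$$

Its Jacobian in $z$ tends to $H$ as $(z,c)\to0$. Also $F_u(0,c)=o(c)$, and $F_u(0,c)=O(c^2)$ if $s\ge3$. So for small $c$ the map $z\mapsto z-H^{-1}F_u(z,c)$ is a contraction of a small ball into itself. This gives existence, uniqueness and $|z(c)|\le C|F_u(0,c)|$. Moreover

$$F_u(z,c)=(H+o(1))(z-z(c))\qquad\text{as }(z,c)\to0.\tag{2.6.1}$$

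Let $Q$ be the Taylor polynomial of $u$ of degree $s$ at $0$, and let $z_Q(c)$ be its midpoint function. The map $F_Q$ is a polynomial in $(z,c^2)$ with bounded coefficients. By the implicit function theorem, $z_Q$ is a smooth function of $c^2$ near $0$, with uniformly bounded derivatives of each order, and $z_Q(0)=0$. Therefore (2.5.3) gives

$$\sum w_iz_Q(a_ic)=O(c^s).$$

Put $W=u-Q$. On $|x|\le2c$, its first derivatives are $O(c^{s-1})$ and its second derivatives are $O(c^{s-2})$. Since $z_Q(c)=O(c^2)$,

$$F_u(z_Q(c),c)=F_W(z_Q(c),c)=F_W(0,c)+O(c^s).$$

By (2.6.1), $z(c)=z_Q(c)-H^{-1}F_W(0,c)+o(c^{s-1})$. Hence

$$H\beta(c)=-c^{1-s}\sum w_iF_W(0,a_ic)+o(1).$$

For fixed $u$, continuity of the derivatives of order $s$ gives $F_W(0,c)=o(c^{s-1})$, so $\beta(c)\to0$. For the uniform bound, apply (2.5.4) to $v(y)=W(cye_j)$, extended beyond $|y|\le\max a_i$ without increasing the oscillation of $v^{(s)}$. This function has $v'(0)=0$ and $[v]\le Lc^s$. ∎

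## 3. Asymptotic normality of the extrapolated recursion

### 3.1. *Assumption*

A scheme is fixed. For each $n$ we are given a statistic $h$, a number $\hat c$, matrices $J_i$, and a closed ball $\mathcal B$ with center $\tilde\theta$ and radius $\varrho$. They are nonrandom and satisfy

$$|h|\le(\log n)^2,\qquad h\to\ell/\sqrt I\ \text{ in }L^2(P),\tag{3.1.1}$$

$$\hat c/c_n\to1,\qquad J_i=\lambda(a_i\hat c)(2G+o(1)),\qquad \tilde\theta-\theta=o(\varrho).\tag{3.1.2}$$

If $s=2$, then $\varrho=\kappa$. If $s\ge3$, then $\varrho$ is of exact order $\kappa c_n$, and $u$ may vary with $n$ in $\mathcal U(B,L)$.

For each $i$, start from $Z^i_1=\tilde\theta$ and perform $N_i=\lfloor(1-\sqrt\kappa)\pi_in/(2d)\rfloor$ steps of

$$Z^i_{k+1}=\operatorname{proj}_{\mathcal B}\big(Z^i_k-k^{-1}J_i^{-1}V^i_k\big).\tag{3.1.3}$$

The $j$th coordinate of $V_k^i$ is $h(Y^+)-h(Y^-)$, where $Y^\pm$ are new responses at $Z_k^i\pm a_i\hat ce_j$. The estimate is

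$$\hat\theta_n=\sum w_iZ^i_{N_i+1}.\tag{3.1.4}$$

### 3.2. *Lemma*

*Suppose (3.1.1) holds. Put $m(x)=\int h\,dP_{f(x)}$, and let $D_c(z)$ have coordinates $m(z+ce_j)-m(z-ce_j)$. The following hold uniformly in the ranges indicated.*

(a) *$\operatorname{Var}h(Y_x)\to1$ for $|x-\theta|\le3\kappa$.*

(b) *If $\eta_n\to0$, the Jacobian of $D_c$ at $z$ is $\lambda(c)(2G+o(1))$ for $0<c\le\kappa$ and $|z-\theta|\le\eta_nc$.*

(c) *If $s=2$, then $D_c(z)=\lambda(c)(2G+o(1))(z-z(c))$ for $0<c\le\kappa$ and $|z-\theta|\le2\kappa$.*

PROOF. Since $p>1$, eventually $f(x)\in[t_0,t_0+\kappa]$ whenever $|x-\theta|\le3\kappa$. For $t$ in this interval,

$$\|hR_t-\ell R/\sqrt I\|\le(\log n)^2\|R_t-R\|+o(1)\to0 .$$

So the mean of $h$ under $P_t$ tends to $0$ and its second moment to $1$, which proves (a). Also

$$\frac d{dt}\int h\,dP_t=2\int hR_t\dot R_t\,d\nu\to\sqrt I.\tag{3.2.1}$$

At $x=\theta\pm ce_j+o(c)$ we have $u(x)\sim c^2H_{jj}/2$ and $\nabla u(x)=\pm cHe_j+o(c)$. The chain rule and (2.5.1) give

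$$\nabla m(x)=\pm\lambda(c)\big(H_{jj}^{p/2-1}He_j+o(1)\big),$$

which proves (b).

If $s=2$, the mean value theorem and (3.2.1) show that each coordinate of $D_c(z)$ is $2c(\sqrt I\varphi'(0+)+o(1))$ times that of $F_u(z,c)$. Since $G=H$ in this case, (c) follows from (2.6.1). ∎

### 3.3. *Asymptotic normality theorem*

*Under Assumption 3.1,*

$$r_n^{-1}(\hat\theta_n-\theta)=\beta(\hat c)(\hat c/c_n)^{s-1}+S\sqrt d\,G^{-1}\zeta_n,\tag{3.3.1}$$

*where $\zeta_n$ converges in law to the standard normal distribution on $R^d$.*

PROOF. Consider one recursion, omit its index, and write $c=a\hat c$ and $z=z(c)$. By Theorem 2.6 and (3.1.2), $z-\tilde\theta=o(\varrho)$. So $\mathcal B$ eventually contains the ball of radius $\varrho/2$ about $z$. Note also that $r_n=o(\varrho)$.

The responses at $z+ce_j$ and $z-ce_j$ have the same law, so $D_c(z)=0$ exactly. Put $U_k=Z_k-z$. By Lemma 3.2(b) if $s\ge3$, and by 3.2(c) if $s=2$,

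$$J^{-1}V_k=U_k+\delta_k+\xi_k,\qquad|\delta_k|\le\eta_n|U_k|,$$

where $\eta_n\to0$, $\delta_k$ is determined by the past, and the $\xi_k$ are martingale differences. Their conditional second moments are at most $\sigma^2$, with $\sigma=C/\lambda(c_n)$. Here $\sigma\to\infty$, and $\sigma/\sqrt N$ is of exact order $r_n$.

Projection does not increase the distance to $z$. Hence, once $\eta_n\le1/4$,

$$E|U_{k+1}|^2\le\Big(1-\frac3{4k}\Big)^2E|U_k|^2+\frac{\sigma^2}{k^2}.$$

As $|U_1|\le\sigma$, induction gives $E|U_k|^2\le5\sigma^2/k$.

Put $\bar U_{k+1}=-k^{-1}\sum_{j\le k}\xi_j$, so that $\bar U_{k+1}=(1-1/k)\bar U_k-\xi_k/k$. Fix $\alpha\in(0,1)$ and let $k_0=\lceil\alpha N\rceil$. By the martingale maximal inequality, $|\bar U_{k+1}|\le\varrho/2$ for all $k_0\le k\le N$, except with probability at most $4N\sigma^2/(k_0\varrho)^2\to0$.

When this holds, the projection fixes $z+\bar U_{k+1}$. Since it is nonexpansive,

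$$k|U_{k+1}-\bar U_{k+1}|\le(k-1)|U_k-\bar U_k|+\eta_n|U_k|,\qquad k_0\le k\le N.$$

Summing, we bound $N|U_{N+1}-\bar U_{N+1}|$ by a random variable with expectation at most $C\sigma\sqrt N(\sqrt\alpha+\eta_n)$. Since $\alpha$ is arbitrary,

$$U_{N+1}=\bar U_{N+1}+o_P(r_n).$$

The vectors $V_k-D_c(Z_k)$ are $O((\log n)^2)$. By Lemma 3.2(a), their conditional covariances tend uniformly to twice the identity. The martingale central limit theorem ([10], Corollary 3.1) therefore applies. Since

$$n\lambda(a_i\hat c)^2\sim a_i^{2p-2}r_n^{-2},$$

it shows that $r_n^{-1}G(Z^i_{N_i+1}-z(a_i\hat c))$ is asymptotically centered normal, with covariance $d\,a_i^{2-2p}/\pi_i$ times the identity. The recursions are independent, and (3.3.1) follows on summing with weights $w_i$. ∎

## 4. A bound for procedures that know the response law

### 4.1. *Definitions*

In this section $s\ge3$, $q>0$ and $B\ge\max(3,L)$. For a procedure which takes at most $n$ responses and returns $\theta^*$, put

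$$\mathcal R_n(x)=\sup_{u\in\mathcal U(B,L)}\max\big\{\Pr(\theta^*_1-\theta_1>xr_n),\ \Pr(\theta^*_1-\theta_1<-xr_n)\big\},$$

where the subscript $1$ denotes the first coordinate. Define

$$K_p=\sup\big\{v'(0):\ v\in\mathcal V\text{ odd},\ [v]\le L,\ y^{p-2}|v(y)|\le q\text{ for all }y>0\big\}.\tag{4.1.1}$$

By scaling, $K_p$ equals $q^{(s-1)/(s+p-2)}L^{(p-1)/(s+p-2)}$ times a constant depending only on $s$ and $p$.

### 4.2. *Lemma*

*We have $0<K_p<\infty$. Moreover:*

(a) *For every $\eta>0$, some scheme satisfies $qS_p+bL\le K_p+\eta$.*

(b) *For every $x<K_p$, there is an odd, infinitely differentiable $v$ of compact support with $v'(0)>x$, $[v]<L$ and $\sup_{y\ne0}|y|^{p-2}|v(y)|<q$.*

(c) *$K_p$ is lower semicontinuous in $p>1$.*

PROOF. Positivity follows by taking a small multiple of a smooth odd function of compact support with positive slope at $0$.

A function with $[v]\le L$ is the sum of a polynomial of degree at most $s$ and a function whose derivatives of order below $s$ vanish at $0$ and whose $s$th derivative is bounded by $L$. Bounds on $v$ at $s+1$ points therefore bound the polynomial. So $K_p<\infty$. It also follows that functions obeying such bounds form a relatively compact set for locally uniform convergence of $v,\dots,v^{(s-1)}$. The condition $[v]\le L$ passes to limits.

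(a) By this compactness, imposing the last constraint of (4.1.1) at only finitely many suitable positive rationals $a_i$ raises the supremum to at most $K_p+\eta$. By homogeneity, every odd $v\in\mathcal V$ then satisfies

$$|v'(0)|\le(K_p+\eta)\max\Big\{\max_i\frac{a_i^{p-2}|v(a_i)|}q,\ \frac{[v]}L\Big\}.$$

The Hahn-Banach theorem gives numbers $w_i$ and $b'$ such that, for odd $v$,

$$\Big|v'(0)-\sum w_i\frac{v(a_i)}{a_i}\Big|\le b'[v],\qquad q\sum|w_i|a_i^{1-p}+b'L\le K_p+\eta .$$

Taking odd polynomials of degree at most $s$ gives the conditions on $w_i$ in (2.5.3). Passing to the odd part of a function does not increase $[v]$, so $b\le b'$. Discard zero weights and take $\pi_i$ proportional to $|w_i|a_i^{1-p}$. Then $S_p=\sum|w_i|a_i^{1-p}$, which proves (a).

(b) Multiply a nearly extremal $v$ by a number slightly below $1$, so that all three inequalities are strict. Since $p>1$, we have $|v(y)|\le C(1+|y|)$. So $0$ lies between the essential infimum and supremum of $v^{(s)}$. For large $A$, Taylor's formula and polynomial interpolation on intervals of length $A^{1/s}$ give $|v^{(j)}|\le CA^{1-j/s}$ on $[-A,A]$, for $j<s$.

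Let $\chi$ be smooth, even, supported in $[-1,1]$ and equal to $1$ near $0$, with $0\le\chi\le1$. As $A\to\infty$, the $s$th derivative of $v(y)\chi(y/A)$ is $v^{(s)}(y)\chi(y/A)+o(1)$, uniformly. The three inequalities therefore persist for large $A$.

Now convolve with a narrow, smooth, even probability density of compact support. This does not increase $[v]$. It changes $v'$ uniformly by $o(1)$, and hence $v(y)$ by $o(1)|y|$. Since $p>1$ and the supports are bounded, the inequalities again persist.

(c) For the function in (b), $\sup|y|^{p-2}|v(y)|$ is continuous in $p>1$. So that function is admissible in (4.1.1) for all nearby $p$. ∎

### 4.3. *Theorem*

*There is an $x>0$ such that every sequence of procedures, which may depend on $\{P_t\}$, $\varphi$, $B$ and $L$, satisfies*

$$\liminf\mathcal R_n(x)\ge\Phi(-q).$$

*If $d=1$, this holds for every $x<K_p$.*

PROOF. Let $v$ be a smooth odd function of compact support on $R^d$, whose partial derivatives of order $s$ have oscillation less than $L$, and for which $\sup|y|^{p-2}|v(y)|<q$. We prove the bound for every $x<\partial_1v(0)$. Such a $v$ exists with $\partial_1v(0)>0$, and Lemma 4.2(b) gives the assertion for $d=1$.

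Write $c=c_n$. The function $|z|^2/2-c^sv(z/c)$ has Hessian tending uniformly to the identity. Its minimizer is $\theta^+=r_n(\nabla v(0)+o(1))$. Subtract its minimum value, and divide by its second derivative in the direction $e_1$ at $\theta^+$, which tends to $1$. Call the result $u_+$, and put $u_-(z)=u_+(-z)$. For large $n$, both belong to $\mathcal U(B,L)$.

We claim that $f_\pm=\varphi\circ u_\pm$ eventually satisfy

$$\sqrt I\,|f_+(z)-f_-(z)|\le2q/\sqrt n\qquad\text{for all }z.\tag{4.3.1}$$

Put $z=cy$ and $\rho_\pm=\sqrt{2u_\pm(z)}=(1+o(1))|z\mp\theta^+|$. Only $y\ne0$ in the support of $v$ need be considered. The left side of (4.3.1) is the integral of $\lambda$ between $\rho_-$ and $\rho_+$. Since $\rho_++\rho_-\ge(2+o(1))|z|$,

$$|\rho_+-\rho_-|=\frac{2|u_+(z)-u_-(z)|}{\rho_++\rho_-}\le(2+o(1))\,r_n\frac{|v(y)|}{|y|}.$$

Also $\rho_\pm/c=|y|+o(1)$ uniformly. By (2.5.1), $\lambda\le\lambda(c)(|y|^{p-1}+o(1))$ between $\rho_-$ and $\rho_+$. Now $|v(y)|/|y|$ is bounded and $\lambda(c)r_n=n^{-1/2}$, so (4.3.1) follows.

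We may suppose that exactly $n$ responses are taken. After a response at $z$, supply an extra response, with law $P_{t_0}$ under $u_-$ and $P_{t_0+e}$ under $u_+$. Choose $e\ge0$ so that

$$I(f_+(z)-f_-(z))^2+Ie^2=4q^2/n .$$

Extra responses can only make it easier to distinguish $u_+$ from $u_-$. The enlarged experiment has $2n$ steps. Its parameters $t_k^\pm$ are determined by the past and tend uniformly to $t_0$. The numbers $d_k=\sqrt I(t_k^+-t_k^-)$ satisfy $\sum d_k^2=4q^2$ and $\max|d_k|\to0$.

At step $k$, write $R_\pm=R_{t_k^\pm}$. In $L^2(\nu)$, uniformly,

$$R_+-R_-=(t_k^+-t_k^-)(\dot R+o(1)).$$

Since $R_\pm\to R$ and $\dot R=0$ on $\{R=0\}$, dominated convergence along subsequences gives, for each $\eta>0$,

$$\int_{\{|R_+-R_-|>\eta R_-\}}(R_+-R_-)^2\,d\nu=o(d_k^2).$$

Let $W_k$ be $R_+/R_--1$ evaluated at the $k$th response. Under $u_-$, it has conditional mean $-d_k^2(1+o(1))/8$ and conditional second moment $d_k^2(1+o(1))/4$. The last display gives the conditional Lindeberg condition.

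By [10] (Theorem 2.23 and Corollary 3.1), $\sum W_k$ tends in law to $N(-q^2/2,q^2)$, while $\sum W_k^2\to q^2$ and $\max|W_k|\to0$ in probability. The log likelihood ratio $\Lambda_n=2\sum\log(1+W_k)$ thus tends in law to $N(-2q^2,4q^2)$. The sum of the two error probabilities of any test is at least

$$E_-\min(1,e^{\Lambda_n})\to2\Phi(-q).$$

Apply this to the test which chooses $u_+$ when $\theta_1^*>0$. Eventually $\theta_1^+>xr_n$, so each error of this test implies one of the tail events in $\mathcal R_n(x)$. ∎

## 5. The main result

We now construct the quantities of Assumption 3.1 from $o(n)$ responses.

### 5.1. *Theorem*

*Let Assumptions 2.2 and 2.3 hold, and fix a scheme. The procedure in 5.2 takes at most $n$ responses and uses no knowledge of $\{P_t\}$, $\varphi$, $p$ or $u$ beyond $s$, $T$ and the partitions. With $r_n$ as in (2.5.2), it has the following properties.*

(i) *For fixed $u$, $\hat\theta_n\to\theta$ and $\hat c^{\,s-1}/r_n\to1$ almost surely. Moreover $r_n^{-1}(\hat\theta_n-\theta)$ is asymptotically normal with*

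$$\text{mean}=0,\qquad\text{covariance}=d\,S_p^2\,H^{-1}\operatorname{diag}(H_{jj}^{2-p})\,H^{-1}.$$

(ii) *If $s\ge3$, then $\hat\theta_n-\theta=O_P(r_n)$ uniformly over each $\mathcal U(B,L)$. When $B\ge\max(3,L)$, no procedure has error $o_P(r_n)$ uniformly over this class, even if it knows $\{P_t\}$ and $\varphi$.*

(iii) *Let $s\ge3$, $d=1$, $q,L,\eta>0$ and $B\ge\max(3,L)$. Choose the scheme by rule 5.2(v), which depends only on $s,q,L,\eta$ and the data. Then*

$$\limsup\mathcal R_n(K_p+\eta)\le\Phi(-q),$$

*whereas every procedure, even one that knows $\{P_t\}$ and $\varphi$, has*

$$\liminf\mathcal R_n(K_p-\eta)\ge\Phi(-q).$$

### 5.2. *The procedure*

Put $l=\lfloor\log n\rfloor$. To *measure* a statistic at $x$ is to average it over $\lfloor n\kappa^{2d+2}\rfloor$ new responses at $x$. If a required quantity is undefined, or more than $n$ responses would be needed, return $0$.

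(i) *Preliminary estimate of $\theta$:*

Start with $x_0=0$. For $k=1,\dots,\lceil\sqrt{\log n}\rceil$, measure $T$ at all points

$$x_{k-1}+\kappa^kj,\qquad j\in Z^d,\quad\max_i|j_i|\le\kappa^{-2}.$$

Let $x_k$ be the point with the smallest measurement, breaking ties in a fixed order. Let $\tilde\theta$ be the last $x_k$.

(ii) *Estimation of the score:*

Measure the vector of indicators of the cells of $\Pi_l$ at $\tilde\theta$ and at $\tilde\theta+\kappa e_1$. Call the resulting cell frequencies $\hat P'$ and $\hat P''$. Put

$$\tilde h=\sum_{A\in\Pi_l}\frac{\hat P''(A)-\hat P'(A)}{\hat P'(A)+l^{-2}}\,1_A .$$

Let $h$ be $\tilde h/\|\tilde h\|_{L^2(\hat P')}$, truncated at $\pm l^2$.

(iii) *Estimation of slopes:*

Let $\hat D_c$ be $D_c$ with each value of $m$ replaced by a measurement of $h$. Let $\hat J(c)$ be the matrix with $k$th column

$$\frac{\hat D_c(\tilde\theta+\kappa ce_k)-\hat D_c(\tilde\theta)}{\kappa c}.$$

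If $s=2$, use this formula only for $c=\kappa$, and otherwise put $\hat J(c)=(c/\kappa)\hat J(\kappa)$.

(iv) *The span and the recursions:*

Among $c=\kappa(1-\kappa)^k$, $k=0,\dots,\lfloor\kappa^{-2}\rfloor$, let $\hat c$ be the first for which

$$\tfrac12\sqrt n\,\hat J_{11}(c)\,c^{s-1}\le1.\tag{5.2.1}$$

Put $J_i=\hat J(a_i\hat c)$. Put $\varrho=\kappa\hat c$ if $s\ge3$, and $\varrho=\kappa$ if $s=2$. Compute $\hat\theta_n$ by (3.1.3) and (3.1.4).

(v) *Choice of the scheme for Theorem 5.1(iii):*

For a given scheme, $S_p$ is continuous in $p$. By Lemma 4.2(a) and (c), every point of $(1,\infty)$ therefore has a neighborhood on which a single scheme satisfies

$$qS_p+bL<K_p+\eta.\tag{5.2.2}$$

Fix a locally finite partition of $(1,\infty)$ into intervals, and for each interval a scheme satisfying (5.2.2) on its closure. Use the scheme of the interval containing

$$\hat p=1+\log_2\big(\hat J_{11}(\kappa)/\hat J_{11}(\kappa/2)\big).$$

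PROOF OF THEOREM 5.1. We verify Assumption 3.1 conditionally on the preliminary measurements.

There are $O(\kappa^{-2d-1})$ measurements, using $O(n\kappa)$ responses. The recursions use at most $(1-\sqrt\kappa)n$, so the total is eventually at most $n$. Let $\mathcal E_n$ be the event that every measured average is within

$$\varepsilon=n^{-1/2}\kappa^{-d-2}$$

of its conditional mean. All measured statistics are bounded by $l^2$. Hoeffding's inequality and a union bound give $\Pr(\mathcal E_n^c)=O(n^{-2})$. The estimates below hold uniformly on $\mathcal E_n$.

*The point $\tilde\theta$.* Put $\mu(x)=\tau(f(x))-\tau(t_0)$. On a small ball about $\theta$, $\mu(x)$ lies between positive multiples of $\Psi(|x-\theta|)$. Outside that ball it is bounded away from zero, by 2.2(a) and the monotonicity of $\tau$ and $\varphi$.

Suppose a grid contains a point within a small distance $y$ of $\theta$, and $\Psi(y)\ge2\varepsilon$. The point selected from it has $\mu\le C\Psi(y)$. By regular variation of $\Psi$, it lies within $Cy$ of $\theta$.

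Fix $0<\alpha<1/(2p)$, so that eventually $\Psi(n^{-\alpha})\ge2\varepsilon$. The $k$th grid fills a cube of half-side $\kappa^{k-2}$ about $x_{k-1}$, and the first cube contains $\theta$. By induction, $|x_k-\theta|\le C\kappa^k$ as long as $\kappa^k\ge n^{-\alpha}$. At the last such $k$ we have $\kappa^k<n^{-\alpha}/\kappa$, and all later moves total at most $Cn^{-\alpha}\kappa^{-2}$. Since $\alpha$ is arbitrary,

$$|\tilde\theta-\theta|=O(n^{-\alpha})\qquad\text{for every }\alpha<1/(2p).\tag{5.2.3}$$

This is $o(\kappa)$. If $s\ge3$ it is also $o(\kappa c_n)$, because then $s+p-2>p$.

*The statistic $h$.* Let $t'$ and $t''$ be the values of $f$ at the two points in 5.2(ii), and put $\Delta=t''-t'$. Then $t'-t_0=O(n^{-\alpha})$ and $\Delta\sim\Psi(\kappa)=\kappa^{p+o(1)}$. Write $(R_{t''}-R_{t'})/\Delta=\dot R+e$, where $\|e\|\to0$. Uniformly over the cells,

$$\frac{\hat P''(A)-\hat P'(A)}\Delta=\int_A\ell\,dP+2\int_ARe\,d\nu+O(\Delta+\varepsilon/\Delta),\qquad \hat P'(A)=P(A)+O(n^{-\alpha}).$$

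Both remainders are smaller than every power of $1/l$. Hence, uniformly on each cell $A$,

$$\frac{\tilde h}\Delta=\frac{\int_A\ell\,dP}{P(A)+l^{-2}}+\frac{2\int_ARe\,d\nu}{P(A)+l^{-2}}+o(1).\tag{5.2.4}$$

By the Schwarz inequality, both numerators are $O(\sqrt{P(A)})$, so $\tilde h/\Delta=O(l)$. By the same inequality, the second term has $L^2(P)$ norm at most $2\|e\|$.

The first term is $\omega E_P(\ell\mid\Pi_l)$, where $\omega=P(A)/(P(A)+l^{-2})$ on $A$. We have $0\le\omega\le1$ and $\int(1-\omega)\,dP\le1/l$. By martingale convergence, this term tends to $\ell$ in $L^2(P)$.

Thus $\tilde h/\Delta\to\ell$ in $L^2(P)$. Its squared norms under $P$ and $\hat P'$ differ by $O(l^3n^{-\alpha})$. So the truncation is eventually inactive, and (3.1.1) holds.

*The slopes.* For every fixed $A>1$,

$$\hat J(c)=\lambda(c)(2G+o(1))\qquad\text{uniformly for }c_n/A\le c\le\kappa.\tag{5.2.5}$$

For $s\ge3$, the same formula without measurement errors follows from (5.2.3) and Lemma 3.2(b). The measurement errors contribute $O(\varepsilon/(\kappa c))$. This is $o(\lambda(c))$, because $c\lambda(c)$ is at least a positive multiple of

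$$c_n\lambda(c_n)=n^{-1/2}c_n^{2-s},$$

which exceeds $\varepsilon/\kappa$ by a power of $n$. For $s=2$, the same argument applies at $c=\kappa$, and $\lambda(c)\sim\sqrt I\varphi'(0+)c$ gives the remaining values.

*The span.* Since $G_{11}=1$, the left side of (5.2.1) is $(1+o(1))\sqrt n\lambda(c)c^{s-1}$ in the range of (5.2.5). Fix $\delta\in(0,1/4)$. By (2.5.1) and (2.5.2), for large $n$ it exceeds $1$ on $[(1+\delta)c_n,\kappa]$ and is less than $1$ on $[(1-2\delta)c_n,(1-\delta)c_n]$. The latter interval contains one of the trial spans. Hence $\hat c/c_n\to1$, and (3.1.2) holds.

*Conclusion.* Theorem 3.3 applies along every sequence of preliminary outcomes in $\mathcal E_n$ and, if $s\ge3$, along every sequence in $\mathcal U(B,L)$. So (3.3.1) holds unconditionally, and uniformly when $s\ge3$.

On $\mathcal E_n$ we have $|\hat\theta_n-\theta|\le C\kappa$. The Borel-Cantelli lemma gives the almost sure assertions in (i), however the experiments for different $n$ are coupled. The limit law follows because $\beta(\hat c)\to0$ for fixed $u$.

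The uniform bound on $\beta$ in Theorem 2.6 gives the first assertion of (ii), and Theorem 4.3 gives the second.

In (iii) we have $H=G=1$. By (5.2.5), $\hat p\to p$ on $\mathcal E_n$. For large $n$, the selected scheme is therefore one of finitely many, each satisfying (5.2.2) at the true $p$. For each of them, Theorems 2.6 and 3.3 bound both conditional tail probabilities by

$$\Phi\big(-(K_p+\eta-bL)/S_p\big)+o(1)\le\Phi(-q)+o(1).$$

The lower bound is Theorem 4.3. ∎

### 5.3. *Remark*

Consider the setting of [16], with independent, identically distributed errors of evaluation whose differences have density $g$. The difference between an evaluation at $x$ and one at the origin is a response satisfying Assumption 2.3, with $I=I(g)$. Theorem 5.1(i) gives the same norming as [16], namely $n^{(s-1)/(2s)}$ for $s=2,3$, and a centered limit with variance $S^2(IM^2)^{-(s-1)/s}$.

Replace the right side of (5.2.1) by a statistic, based on $o(n)$ earlier responses, which tends in probability to $A\in(0,\infty)$. Then $\hat c/c_n\to A^{1/s}$ in probability. Theorem 3.3 applies with the nodes multiplied by $A^{1/s}$, so the variance is multiplied by $A^{-2/s}$. The constants in each limit law of [16] are estimated consistently there. One can therefore obtain any prescribed positive fraction of its second moment.

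This gain at a fixed function comes from cancelling the bias, as in [7], and is not uniform over $\mathcal U(B,L)$. For that reason we have stated efficiency in the minimax form 5.1(iii).

### 5.4. *Remark*

Unlike the recursion of [16], the procedure in 5.2 is given $n$ in advance. One may instead run it for $n=2,4,8,\dots$ and always report the last completed estimate. Parts (i) and (ii) then hold with $n$ equal to the budget of that run, which is at least a quarter of the number of responses taken. The constant in (iii) is asserted only for a known horizon and $d=1$. Throughout, $d$ is fixed, and no uniformity in $\{P_t\}$ or $\varphi$ is claimed.
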